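# Amending Double Sided Auctions with Few Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fair and optimal double sided auction, the order book determines how much each order trades, but not who trades with whom. We study how much the pairing must change when the quantity of one order is amended by one unit. We consider deterministic procedures that handle at most $n$ orders of arbitrary quantities with at most $n-1$ transactions. Their *recourse* is the worst-case total change in the transaction quantities per amendment. The verified uniform price mechanism of Natarajan, Sarswat and Singh can change $n-1$ transactions at once.

We show that the optimal recourse for uniform price matchings is $\Theta(\log n)$. For maximum volume matchings with $P$ admissible prices, it is $\Omega(\log n+\min\{\log P,\sqrt n\})$ and $O(\log n\,\log 2P)$. In particular, it is $\Omega(\sqrt n)$ when prices are unrestricted. Finally, if order ids and prices have $O(\log n)$ bits, both kinds of matchings can be produced with recourse $n^{o(1)}$ from the current order book alone.

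## 1 Introduction

An exchange that runs a double sided auction decides how much each order trades and against which other orders. Natarajan, Sarswat and Singh [9] gave verified mechanisms for this task when orders have multiple quantities. Their uniqueness theorem says that fairness and optimality settle the first decision. They also showed by an example that the second decision remains open.

This freedom matters when the order book is corrected. The audit in [9], for instance, traced its discrepancies to three individual orders. If such an order is reduced or removed, very few other traders may need to trade a different amount. Even so, running the mechanism again can rewrite almost every transaction.

In this paper, we ask how far the freedom in the pairing can reduce this disturbance, without exceeding the number of transactions guaranteed by the uniform mechanism of [9]. For uniform price matchings we determine the answer up to a constant factor. For maximum matchings with unrestricted prices we show that the answer is exponentially larger. Our proofs have not been formalized in a proof assistant.

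Sections 2 and 3 explain the problem and state the results, and Section 4 sets up the model. Sections 5 and 6 prove the upper and lower bounds for uniform price matchings. Section 7 treats maximum matchings, and Section 8 treats procedures without memory. Section 9 discusses earlier work and open questions.

## 2 Background

A *bid* is a request to buy and an *ask* is a request to sell. Each such *order* has an id, a timestamp, a quantity and a limit price. A bid and an ask are *matchable* if the limit price of the bid is at least that of the ask. A *matching* assigns integer quantities and trade prices to matchable pairs, without exceeding the quantity of any order. The following properties are studied in [9].

- **Individual-rational:** each trade price lies between the two limit prices involved.
- **Uniform:** all trade prices are equal.
- **Fair:** an order trades only if all more competitive orders on its side trade in full. Higher bids and lower asks are more competitive, and earlier timestamps break ties.

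The mechanism $\mathsf{UM}$ of [9] outputs a fair, individual-rational and uniform matching whose volume is largest among individual-rational uniform matchings. The mechanism $\mathsf{MM}$ outputs a fair and individual-rational matching whose volume is largest among all matchings.

$\mathsf{UM}$ repeatedly trades as much as possible between the best remaining bid and the best remaining ask. Each transaction exhausts an order, so $n$ orders give at most $n-1$ transactions. No smaller cap is possible, as one bid of quantity $n-1$ facing $n-1$ unit asks shows.

The output of $\mathsf{UM}$ is unstable. Take $n=2m+1$ orders at one price: $m$ bids of quantity 2, and $m+1$ asks of quantities $1,2,\dots,2$ in order of priority. Then $\mathsf{UM}$ makes $2m$ transactions of one unit each. If the first ask is raised to 2, all $n-1$ of them change.

## 3 Our Contributions

We call a procedure *sparse* if it uses at most $n-1$ transactions, where $n$ bounds the number of orders. All results concern deterministic sparse procedures and their worst-case recourse per unit amendment, as defined in Section 4. Quantities are unrestricted, and limit prices lie in $\{0,\dots,P-1\}$. Put
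$$D(n)=24\lceil\log_2 n\rceil+3 .$$

- **Uniform mechanism:** Recourse $D(n)$ is achievable (Theorem 6). For $n\ge6$, every procedure has recourse greater than $\log_5 n$ (Theorem 11). The lower bound allows unlimited memory and computation, and it uses a single price.
- **Maximum mechanism:** For $n\ge16$, every procedure has recourse at least $\min\{\lfloor\log_2P\rfloor+1,\lfloor\sqrt n\rfloor\}$ (Theorem 14). Recourse $O(\log n\,\log 2P)$ is achievable (Theorem 15). These bounds are within a factor $O(\log n)$ of each other whenever $\log_2P\le\sqrt n$.
- **Reproducible matchings:** Suppose ids have $w$ bits. There is a uniform procedure whose output depends only on the current book and whose recourse is $2^{O(\sqrt{w\log w})}$. For maximum matchings, the same holds with an extra factor $O(\log 2P)$ (Theorem 17).

## 4 Modeling Amendments

A *book* is a finite set of orders with distinct ids and timestamps. An order of quantity zero is regarded as absent. For a matching $M$, let $M(b,a)$ be the quantity traded between $b$ and $a$. A *transaction* is a pair with $M(b,a)>0$, and the transactions are the edges of the *trade graph* $G(M)$. The *volume* of an order is the total quantity it trades. We write
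$$\|M-M'\|=\sum_{b,a}|M(b,a)-M'(b,a)| .$$
Changes of trade prices are not charged.

**Definition 1** (Procedure, recourse). An *amendment* raises or lowers the quantity of one order by one and keeps its other attributes. This includes the changes between 0 and 1. A *procedure* starts from the empty book and receives amendments such that the book never has more than $n$ orders. After each amendment it deterministically outputs a matching, which may depend on the whole history. The procedure is

1. *uniform* if all outputs meet the specification of $\mathsf{UM}$ given in Section 2;
2. *maximum* if all outputs meet that of $\mathsf{MM}$;
3. *sparse* if all outputs have at most $n-1$ transactions.

Its *recourse* is the supremum of $\|M-M'\|$ over consecutive outputs, over all input sequences.

*Description.* Placing or cancelling an order of quantity $q$ consists of $q$ amendments. With recourse $L$, it therefore changes the matching by at most $Lq$.

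### 4.1 Fair Volumes

By [9, Sections 6–8], matchings meeting either specification exist, and all matchings meeting the same specification give each order the same volume. We call it the *fair volume* of the order. If the optimal total volume is $V$, the fair volumes consist of the $V$ most competitive units on each side.

The *excess* of a bid is its volume, and the excess of an ask is minus its volume. The excess of a set is the sum over its members. A *transfer from $u$ to $v$* raises the excess of $u$ by one and lowers that of $v$ by one.

**Lemma 2.** *For either specification, an amendment leaves the fair volumes unchanged or changes them by one transfer.*

*Proof.* By reversibility and symmetry, suppose a unit is added to a bid. The optimal volume $V$ cannot fall. It rises by at most one, since deleting at most one traded unit makes a new matching valid for the old book.

If $V$ is unchanged, the traded ask units stay the same, and the new unit displaces at most one traded bid unit. If $V$ rises, all previously traded units are among the best $V+1$ on their side. Each side then gains exactly one unit. ∎

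For the uniform specification, one price is acceptable to all orders of positive fair volume. Hence any pairing that realizes the fair volumes meets the specification. It follows that recourse 3 is possible if there is no cap on transactions, or if all quantities are one. The worst case is that a bid and an ask each lose a unit, and we then pair their former partners. The logarithmic cost proved below thus comes from sparsity and multiple quantities together.

### 4.2 Forests of Trades

We identify a forest $G$ with its edge set, so $V(G)$ contains no isolated vertices. Every edge joins a bid to an ask. The *diameter* of a forest is the largest number of edges on a path, and is zero for the empty forest.

**Lemma 3.** *Suppose $G(M)$ is contained in a forest. Deleting an edge $e$ splits a tree of the forest in two, and $M(e)$ is the excess of the part containing the bid of $e$. In particular, the forest and the volumes determine $M$.*

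*Proof.* In the excess of that part, the contribution of every edge other than $e$ cancels. ∎

To *push* along a path from $u$ to $v$, add one to each edge traversed from its bid to its ask, and subtract one from each other edge of the path. This realizes a transfer from $u$ to $v$.

**Definition 4** (Joinable pair). A pair $(X,Y)$ is *joinable* in a forest $G$ if $X$ is a component or a bid outside $V(G)$, $Y$ is a component or an ask outside $V(G)$, and $X\ne Y$.

**Definition 5** (Chain). A *chain* from $X$ to $Y$ is a sequence of new edges $e_0,\dots,e_k$, with $k\ge0$, in which $e_i$ joins a bid of $H_i$ to an ask of $H_{i+1}$. Here $X=H_0,H_1,\dots,H_{k+1}=Y$ are distinct, and $H_1,\dots,H_k$ are components of $G$.

## 5 Amending Uniform Price Matchings

**Theorem 6.** *There is a sparse uniform procedure with recourse at most $D(n)$. All its trade graphs are forests.*

The theorem rests on the following lemma, in which any bid may be joined to any ask.

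**Lemma 7.** *Starting from the empty forest, one can serve the following two kinds of requests so that the diameter is always at most $D(n)$, provided the forest never has more than $n$ vertices.*

- *Cut: delete a given edge.*
- *Join: given a joinable pair $(X,Y)$, add some chain from $X$ to $Y$.*

We deduce the theorem first.

*Proof of Theorem 6.* Maintain the trade graph by Lemma 7. By Lemma 2, it suffices to realize a transfer from $u$ to $v$. If $u$ has no edges then it is a bid, and if $v$ has no edges then it is an ask, because volumes are nonnegative.

If $u$ and $v$ are not connected, join the component of $u$ to that of $v$, using the vertex itself when it has no edges. Now push along the path from $u$ to $v$. New edges are traversed from bid to ask, so no quantity becomes negative. Finally, cut the edges whose quantity has become zero.

At most $D(n)$ quantities change, each by one. All vertices involved lie in the larger of the two consecutive books, so there are at most $n$ of them. ∎

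The rest of this section proves Lemma 7. We peel small groups of vertices off the forest, level by level. Joins are arranged so that the number of vertices roughly halves every six levels.

### 5.1 Groups

**Definition 8** (Grouping). A *grouping* of a forest $G$ partitions $V(G)$ into connected *groups*. A group is a *singleton* if it has one vertex, and is *large* otherwise. An edge is *internal* if it lies within a group, and *external* otherwise. We require the following.

- (G1) Each large group has a distinguished *core edge* that meets all its other internal edges. All external edges at the group are incident with the same end of the core edge, called the *port*.
- (G2) Each singleton has degree at least two. It is its own port.

The external edges form a forest $G'$. The *weight* $\mathrm{wt}(G)$ is the number of singletons plus the number of internal edges.

*Description.* If a large group has no external edges, either end of its core edge may later become its port. Such a group can therefore act as a bid or as an ask.

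Let $\ell(G)$ be the number of leaves of $G$.

**Lemma 9.** *Every grouping has the following properties.*

(a) *The external edges of a component of $G$, if there are any, form one component of $G'$. Also, $|V(G')|\le\mathrm{wt}(G)$.*

(b) *The diameter of $G$ exceeds that of $G'$ by at most 4.*

(c) *No leaf of $G$ lies in $V(G')$, and $\ell(G')\le\ell(G)$.*

(d) *If no singleton is a bid, or no singleton is an ask, then $\mathrm{wt}(G)\le3\ell(G)$.*

*Proof.* Part (a) holds because each group meets $G'$ in at most one vertex and contributes at least one to the weight.

For (b), a path within a group has at most three edges. On any other path, the external edges are consecutive, and there are at most two internal edges at each end.

For (c), a leaf lies in a large group by (G2), so its only edge is internal. Conversely, every large group contains a leaf of $G$. Indeed, each internal edge other than the core ends in a leaf. If there is no such edge, an end of the core that is not the port is a leaf. By (G2), the leaves of $G'$ are ports of distinct large groups, which gives $\ell(G')\le\ell(G)$.

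For (d), let there be $g$ large groups and $s$ singletons. We have just seen that $g\le\ell(G)$ and that there are at most $g+\ell(G)$ internal edges. The singletons are pairwise nonadjacent, so there are at least $2s$ external edges. These form a forest on at most $s+g$ ports. Hence $s\le g$, and (d) follows. ∎

### 5.2 The Cut and Join Procedures

We maintain grouped forests $G_0,G_1,\dots$, where $G_0$ is the forest of Lemma 7 and $G_{j+1}=G_j'$. By Lemma 9(c), only finitely many of them are nonempty. We use three subroutines.

**$\mathsf{Tidy}(j)$.** While $G_j$ has a singleton $v$ of degree one, move $v$ into the group of its neighbour $u$. If $u$ was a singleton, make $uv$ the core edge.

Since $u$ is a port, this preserves (G1). It establishes (G2), creates no external edge, and does not increase the weight.

**$\mathsf{Restrict}(j,H)$**, for $H\subseteq G_j$. If $G_j$ is empty, do nothing. Otherwise replace $G_j$ by $H$, split each group into its connected parts, and discard isolated vertices. A large part without the old core edge is a star centred at one end of that edge; choose any of its edges as its core. Then run $\mathsf{Tidy}(j)$ and $\mathsf{Restrict}(j+1,G_j')$.

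Splitting preserves (G1) and creates no external edge, so the recursive call is legal. The only vertex of a large group that can become a singleton is its port, and in that case the group has lost its core edge. Thus $\mathsf{Restrict}$ increases no weight at any level. A cut of $e$ is served by $\mathsf{Restrict}(0,G_0-e)$.

**$\mathsf{Join}(j,X,Y)$**, for a pair that is joinable in $G_j$. If $G_j$ is empty, add the edge $XY$ as a large group and return. Otherwise proceed as follows.

1. If $X$ is a bid $x\notin V(G_j)$ and some ask $a$ is a singleton, add $xa$ as the core of a group $\{x,a\}$ with port $a$. Let $X$ now denote the component of $a$, and return if $X=Y$.
2. If $Y$ is an ask $y\notin V(G_j)$ and some bid $b$ is a singleton, add $by$ as the core of a group $\{b,y\}$ with port $b$. Let $Y$ now denote the component of $b$, and return if $X=Y$.
3. Define $X'$ as follows. If $X$ has external edges, $X'$ is the component of $G_{j+1}$ that they form. If $X$ is a single large group, $X'$ is the bid of its core edge. If $X$ is a vertex, $X'=X$. Define $Y'$ in the same way, using the ask of the core edge.
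4. Run $\mathsf{Join}(j+1,X',Y')$, and add the chain that it adds to $G_{j+1}$ also to $G_j$. If $X$ or $Y$ is a vertex, it becomes a singleton. Run $\mathsf{Tidy}(j)$ and $\mathsf{Restrict}(j+1,G_j')$.

Steps 1 and 2 do not alter $G_{j+1}$, so the recursion terminates. By Lemma 9(a), the chain in step 4 is also a chain from $X$ to $Y$ in $G_j$. It meets each group only at its port, so (G1) is preserved. Together with the edges of steps 1 and 2, it is a chain for the original pair. A join request is served by $\mathsf{Join}(0,X,Y)$.

**Lemma 10.** *A request increases $\mathrm{wt}(G_j)$ by at most 2. It can increase it only if, before the request, $G_j$ had no singleton bid or no singleton ask.*

*Proof.* During a request, $\mathsf{Join}$ is called at most once at level $j$, and this level is untouched until that call. If $G_j$ is empty, the claim is clear. Otherwise, steps 1 and 2 each replace a singleton by an internal edge, which keeps the weight. Step 4 adds at most one for each of $X,Y$ that is still a vertex. This happens only if step 1 or step 2 found no suitable singleton. Step 1 does not affect singleton bids, so that kind of singleton was already missing before the request. ∎

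*Proof of Lemma 7.* Let $n_j$ be the largest value of $|V(G_j)|$ between requests. By Lemma 9(c), the leaf sets of $G_j,\dots,G_{j+5}$ are disjoint subsets of $V(G_j)$ of nonincreasing sizes. Hence $\ell(G_{j+5})\le n_j/6$.

By Lemmas 9(d) and 10, the weight of $G_{j+5}$ can rise only when it is at most $n_j/2$, and it then rises by at most 2. Lemma 9(a) gives
$$n_{j+6}\le n_j/2+2 .$$
Thus $n_{6k}-4\le(n-4)/2^k<1$ for $k=\lceil\log_2n\rceil$. So $G_{6k}$ has at most four vertices and diameter at most 3. By Lemma 9(b), the diameter of $G_0$ is at most $24k+3$. ∎

## 6 A Lower Bound for Uniform Price Matchings

**Theorem 11.** *For $n\ge6$, every sparse uniform procedure and every sparse maximum procedure has recourse greater than $\log_5n$.*

We use a game played on a forest of at most $n-2$ orders. The adversary chooses the initial forest, which consists of any number of disjoint edges between orders of price 0. In each move, the adversary does one of the following.

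- It cuts an edge.
- It names a joinable pair $(X,Y)$ in which some bid of $X$ is matchable with some ask of $Y$. The *responder* must then add a chain from $X$ to $Y$ whose edges join matchable orders.

**Lemma 12.** *If there is a sparse maximum procedure of finite recourse $L$, then the responder can ensure that no path with $2L+1$ edges ever appears.*

We prove the theorem from this lemma, and prove the lemma in Section 6.1. The difficulty is that the responder may route all chains through the same few vertices.

*Proof of Theorem 11.* We use only the price 0, for which uniform and maximum procedures coincide, and apply Lemma 12 with $P=1$.

Fix $j\ge1$, and call a tree a *piece* if it contains a path with $2j-1$ edges. Every vertex of a piece starts a path with at least $j$ edges inside the piece. So two disjoint pieces joined by an edge contain a path with $2j+1$ edges. We show the following.

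> (∗) From a forest of $N$ pieces, the adversary can force a forest of at least $(N-1)/5$ trees, each containing a path with $2j+1$ edges.

The adversary keeps every component in one of four forms, built from disjoint pieces, and gives it a credit.

| Form | Description | Credit |
|---|---|---|
| single | one piece | 0 |
| pair | two pieces joined by an edge | 3 |
| row | three pieces joined in a row by two edges | 4 |
| claw | a centre vertex joined by an edge to each of three pieces | 5 |

While two singles $X,Y$ remain, the adversary asks to join them. Let $e_0,\dots,e_k$ be the chain, passing through $H_0,\dots,H_{k+1}$. The adversary walks along it carrying a free piece $Z$, initially $X$.

Suppose that $e_{i-1}$ leads from $Z$ to the centre of a claw $H_i$. The centre is then an ask. Since $e_i$ starts at a bid, it starts in one of the three pieces of the claw, say $Z'$. The adversary cuts $Z'$ from the centre, lets $Z$ take its place in the claw, and continues with $Z'$ as the free piece.

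At the latest on reaching $Y$, some $e_{i-1}$ leads from the free piece $Z$ into a piece of $H_i$. The adversary cuts all later edges of the chain and proceeds according to the form of $H_i$.

- *Single.* Together with $Z$ it forms a pair. The credit rises by 3.
- *Pair.* It becomes a row. The credit rises by 1.
- *Row, entered at an end piece.* One cut gives two pairs. The credit rises by 2.
- *Row, entered at its middle piece $W$.* Three pieces are now attached to $W$, at vertices $w_1,w_2,w_3$ that need not be distinct. The tree $W$ has a vertex $c$ whose paths to $w_1,w_2,w_3$ pairwise share only $c$. Cut all other edges of $W$, and add each path, without $c$, to the corresponding piece. This gives a claw with centre $c$. The credit rises by 1.
- *Claw.* Cut the entered piece from the centre. It forms a pair with $Z$. The rest is also a pair, once the centre is added to one of its two pieces. The credit rises by 1.

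The first case uses up two singles, and every other case uses up one. So when at most one single remains, the total credit is at least $N-1$. There are then at least $(N-1)/5$ components that are not singles. Deleting any remaining single proves (∗).

Start with $N_1=\lfloor n/2\rfloor-1$ disjoint edges and apply (∗) for $j=1,2,\dots$ in turn. The numbers of trees satisfy $4N_{j+1}+1\ge(4N_j+1)/5$, and $4N_1+1\ge2n-5>n$. Hence $N_j>0$ for $j=\lfloor\log_5n\rfloor+1$. A path with $2j-1$ edges appears, and Lemma 12 gives $L\ge j$. ∎

### 6.1 From Procedures to the Game

Call a matching *complete* if it trades every order in full. Call a book complete if it has such a matching. A *double step* passes from one complete book to another by raising one bid and one ask by one unit each, or by lowering both by one unit.

A sparse procedure may have cycles in its trade graph. We first remove this possibility, using a version of the classical perturbation that makes a transportation problem nondegenerate [3].

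**Lemma 13.** *Suppose there is a sparse maximum procedure of recourse $L$. Then there is a deterministic rule that follows any sequence of double steps from the empty book through books of at most $n-2$ orders. Its outputs are complete matchings whose trade graphs are forests, and consecutive outputs are at distance at most $2L$.*

*Proof.* Put $R=2^n$ and fix an integer $K>2R(L+n)$. Each order of the given book $\Omega$ occupies one of the slots $1,\dots,n-2$ while it is present. A vacant slot holds a dummy bid of price 0, whose quantity in $\Omega$ is zero.

Define a book $\Omega^+$ of exactly $n$ orders. If the order in slot $i$ has quantity $q$ in $\Omega$, it has quantity $Kq+2^i$ in $\Omega^+$. There are two further orders:

- a bid $b^*$ of price $P-1$ and quantity $1+\sum_{\text{ask slots }i}2^i$;
- an ask $a^*$ of price 0 and quantity $1+\sum_{\text{bid slots }i}2^i$.

The quantity vector of $\Omega^+$ is thus $K\mathbf q+\mathbf r$, where $\mathbf q$ is that of $\Omega$ and $\|\mathbf r\|_1<R$.

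The book $\Omega^+$ is complete. To see this, scale a complete matching of $\Omega$ by $K$, trade each remainder $2^i$ with $a^*$ or $b^*$, and trade one unit between these two. Therefore the output $M^+$ of the procedure on $\Omega^+$ is complete.

Each component of $G(M^+)$ has excess zero. Since $K>R$, the contribution of $\mathbf r$ to this excess is zero too. A component without $b^*$ cannot contain $a^*$, by parity. Its contribution would then be a nonempty signed sum of distinct powers of two, which is not zero. So $G(M^+)$ is connected. By sparsity it is a spanning tree.

Lemma 3 now gives $M^+(e)=KM(e)+\varepsilon(e)$ with $|\varepsilon(e)|<R$, where $M$ is the unique integer assignment on this tree with volumes $\mathbf q$. Since $M^+(e)>0$ and $K>R$, we have $M(e)\ge0$. Hence $M$ is a complete matching of $\Omega$ whose trade graph is a forest. The rule outputs $M$.

A double step of $\Omega$ is simulated by at most $2K+2R$ amendments of $\Omega^+$. Performing the decreases first keeps the number of orders at most $n$. Consecutive outputs therefore satisfy
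$$K\|M-M'\|\le L(2K+2R)+2nR<K(2L+1).$$
Since $L$ and $\|M-M'\|$ are integers, the lemma follows. ∎

*Proof of Lemma 12.* Clearly $L\ge1$. Put $\delta=2L+1$ and $\Delta=2L\delta+1$. The responder runs the rule of Lemma 13. Between moves, the trade graph will be the forest of the game, and every edge will carry $\Delta$.

To obtain the initial forest, raise the two ends of each of its edges to $\Delta$. Each leaf of the resulting trade graph exhausts its neighbour, so the graph consists of disjoint edges. Up to renaming orders, it is the initial forest.

Suppose $s$ double steps lead from $M$ to $M'$, and let $F$ be a set of edges with $M(e)>2Ls$. Then $F\subseteq G(M')$. Call the components of $F$, and the orders of the new book outside $V(F)$, *blocks*. The other edges of $G(M')$ form a forest on the blocks. By Lemma 3, each of them carries the total excess of the blocks on the side of its bid, which must be positive. This has two consequences.

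(i) If all blocks have excess zero, then $G(M')=F$.

(ii) If $X$ has excess $\delta$, $Y$ has excess $-\delta$, and all other blocks have excess zero, then the other edges form a chain from $X$ to $Y$. Each of them carries $\delta$.

Suppose all edges carry at least $\delta$. By (i) and Lemma 3, one double step on the ends of an edge changes only that edge. So we can *adjust* any edge to any value that is at least $\delta$.

*Cutting an edge.* Adjust it to $\delta$, and then lower its two ends $\delta$ more times. Every other edge carries $\Delta>2L\delta$. By (i) and Lemma 3, the edge disappears and nothing else changes.

*Joining $X$ to $Y$.* Take a bid of $X$ and a matchable ask of $Y$, and raise both $\delta$ times. The books along the way are complete. All old edges survive, and by (ii) the new edges form a chain. The responder plays this chain. By Lemma 3, each old edge has changed by at most $\delta$. Since $\Delta-\delta\ge\delta$, all edges can be adjusted back to $\Delta$.

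Finally, suppose the forest has a path with $2L+1$ edges. Its ends are a bid and an ask; raise both by one. The new book is complete, because we can push along the path. By (i) and Lemma 3, the rule must perform exactly this push. That costs $2L+1$, a contradiction. ∎

*Remark.* Lemma 13 uses quantities that are exponential in $n$. The scaling is unnecessary for procedures whose trade graphs are always forests.

## 7 Amending Maximum Matchings

In Section 5, new orders could be attached to vertices anywhere in the forest. With several prices, the adversary can keep components out of each other's reach.

**Theorem 14.** *For $n\ge16$, every sparse maximum procedure has recourse at least $\min\{\lfloor\log_2P\rfloor+1,\lfloor\sqrt n\rfloor\}$.*

*Proof.* The *span* of a component is the smallest interval containing its limit prices. Suppose the spans are pairwise disjoint. An edge from a bid of one component to a matchable ask of another then leads to a strictly lower span. We prove the following by induction on $k$.

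> Suppose the spans are pairwise disjoint, and an interval $I$ of $2^k$ consecutive prices meets none of them. The adversary can create a new component that is a path with $2k+1$ edges and has its prices in $I$. The other components are unchanged, and at most $k^2+k+2$ additional orders are present at any time.

For $k=0$, let $I=\{p\}$, and join a new bid of price $p$ to a new ask of price $p$. If the chain had intermediate components, the first would lie below $p$, and so would all later ones. The last would then have no bid matchable with the new ask. So the chain is a single edge.

For $k\ge1$, create a path $Y$ with $2k-1$ edges in the lower half of $I$. Then create such a path $X$ in the upper half, and join $X$ to $Y$. No span lies between theirs, so the chain is again a single edge. Each of its ends starts a path with at least $k$ edges in its old component. Hence there is a path with $2k+1$ edges, and the adversary cuts the rest of this component.

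The path $Y$ has $2k$ orders. So the number of additional orders never exceeds
$$\max\{2k+(k-1)^2+(k-1)+2,\;4k\}=k^2+k+2 .$$

Now start from the empty forest with $k=\min\{\lfloor\log_2P\rfloor,\lfloor\sqrt n\rfloor-1\}$. Since $n\ge16$, we have $k^2+k+2\le n-2$. Lemma 12 gives $L\ge k+1$. ∎

Put $h=\lceil\log_2P\rceil+1$.

**Theorem 15.** *There is a sparse maximum procedure with recourse at most $2h\,D(n+1)$.*

Place an ask of price $p$ at position $2p$, and a bid of price $p$ at position $2p+1$. A pair is matchable exactly when the ask lies to the left of the bid. Build a complete binary tree of height $h$ whose leaves are the positions. The *participants* of an internal node are the asks in its left subtree and the bids in its right subtree. Every such bid is matchable with every such ask.

Give each order a nonnegative integer *capacity*. A matching is *layered* if it can be obtained as follows. Visit the nodes bottom up. At each node, trade remaining capacity between the participants, in any way, until one of the two sides has none left.

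**Lemma 16.** *If some matching uses all capacities in full, then so does every layered matching.*

*Proof.* For a set $J$ of positions, let $\sigma(J)$ be its total bid capacity minus its total ask capacity. For a node with range $I$, let $\beta(I)$ and $\alpha(I)$ be the bid and ask capacity left in $I$ just after the node is visited. Then $\beta(I)-\alpha(I)=\sigma(I)$.

We claim that $\beta(I)$ is the maximum of $\sigma(J)$ over all prefixes $J$ of $I$, including the empty one. This is clear for a leaf. If $I$ has halves $I_1,I_2$, then
$$\beta(I)=\beta(I_1)+\max\{0,\beta(I_2)-\alpha(I_1)\}=\max\{\beta(I_1),\sigma(I_1)+\beta(I_2)\},$$
which proves the claim by induction.

At the root, the bids in a prefix can trade only with asks in that prefix. The hypothesis therefore gives $\sigma(J)\le0$ for every prefix, with equality for the whole range. So $\beta=\alpha=0$ at the root. ∎

*Proof of Theorem 15.* Maintain a layered matching with the fair volumes as capacities, and price each transaction at the limit price of its ask. By Lemma 16, this matching realizes the fair volumes, so it meets the specification.

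At each node, every participant arrives with some remaining capacity. Balance the two sides with a dummy order on the smaller side. Maintain a forest of trades realizing these volumes, as in the proof of Theorem 6. What an order trades with the dummy is the capacity it passes upward.

Suppose the arriving capacity of one participant changes by one. This is a transfer between that participant and the dummy, which may be created or removed in the process. It alters one path with at most $D(n+1)$ edges, of which exactly one meets the dummy. So exactly one order passes a changed capacity upward, and the change is again by one.

A unit change of one capacity therefore affects at most $h$ nodes. By Lemma 2, an amendment causes at most two such changes, which we process in turn. This gives the bound on recourse.

For sparsity, consider the real trades node by node, bottom up. We claim that every component formed so far is a tree with at most one order that has capacity left. At the next node, no two participants with capacity left are connected yet. The new trades form a forest on these participants. Each tree of that forest has at most one order adjacent to the dummy, since two would close a cycle. The claim is preserved, so the final trade graph is a forest. ∎

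## 8 Reproducible Matchings

The procedures above depend on the history of the book. The checker of [9], in contrast, works from the final book. Call a procedure *memoryless* if its output depends only on the current book. A regulator can recompute every transaction of such a procedure.

**Theorem 17.** *Suppose all ids are less than $2^w$, where $w\ge2$. There is a memoryless sparse uniform procedure with recourse $2^{O(\sqrt{w\log w})}$. There is a memoryless sparse maximum procedure with recourse $h\cdot2^{O(\sqrt{w\log w})}$.*

Given capacities and a list of bid–ask pairs, $\mathsf{Greedy}$ scans the list and trades as much remaining capacity as possible on each pair. Pairs may repeat. Every trade exhausts one of its two orders, so the trade graph is a forest: the earliest trade on a cycle would exhaust an order that trades later.

Compare two runs whose capacities differ by one at a single order, which we call the *holder*. On a pair that does not contain the holder, the runs agree. Now suppose the holder, with remaining capacities $r$ and $r+1$, is paired with an order $v$ of remaining capacity $r'$.

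- If $r'\le r$, the runs again trade the same amount.
- If $r'>r$, the trades differ by one. The holder is exhausted in both runs, and $v$ becomes the holder. We call this a *move*.

The distance between the outputs is at most the number of moves. The *cost* of a list is the largest possible number of moves.

**Lemma 18.** *For $2^w$ bids and $2^w$ asks, there is a list that contains every pair and has cost $2^{O(\sqrt{w\log w})}$.*

*Proof of Theorem 17.* Index the list of Lemma 18 by ids. Use the fair volumes as capacities, with zero for unused ids. In the uniform case, run $\mathsf{Greedy}$. It realizes the fair volumes, because the list contains every pair and the two sides have equal totals. By Lemma 2, the recourse is at most twice the cost.

In the maximum case, visit the nodes of the tree of Section 7 bottom up, and run $\mathsf{Greedy}$ on the participants of each. The result is layered, so Lemma 16 applies. Every trade still exhausts an order, so the result is sparse. A move stays within the range of the node where it occurs. Hence moves occur only at the $h$ ancestors of the position of the first holder, and the recourse is at most $2h$ times the cost. ∎

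*Proof of Lemma 18.* Put
$$s=\lceil\sqrt{w\log_2w}\,\rceil,\qquad t=\lceil w/s\rceil,\qquad m=2^s,\qquad k=4m,\qquad T=4st+1 .$$
For $0\le i\le t$, we build a list $\Lambda_i$ on $m^i$ bids and $m^i$ asks, and denote its cost by $c_i$. The list $\Lambda_0$ is a single pair, so $c_0\le1$.

The list $\Lambda_i$ begins with $T$ *rounds*. A round partitions each side into $m$ numbered buckets of equal size. For each bucket number, it lists a copy of $\Lambda_{i-1}$ on the bids and asks with that number. After the rounds, all pairs are listed in any order.

We choose the partitions so that any $k$ bids and any $k$ asks include a bid and an ask with the same bucket number in some round. To see that this is possible, choose them independently and uniformly at random. If two given $k$-sets share no bucket number in a round, one of them lies within $m/2$ buckets. This has probability at most $2\cdot2^m2^{-k}\le2^{-k/2}$. There are at most $2^{2stk}$ pairs of $k$-sets, and $2^{2stk-kT/2}<1$.

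Within a round, the holder keeps its bucket number, so it moves at most $c_{i-1}$ times. After the rounds, consider the orders with capacity left in the first run. No bid and ask among them have shared a bucket number, so one side has fewer than $k$ of them. All later moves go to distinct orders of this kind and alternate between the sides. Hence there are fewer than $2k$ later moves, and
$$c_i\le Tc_{i-1}+8m .$$
Since $T\ge5$, this gives $c_t\le(1+2m)T^t=2^{O(\sqrt{w\log w})}$. Finally, $m^t\ge2^w$, and surplus ids can be given capacity zero. ∎

## 9 Related Works and Future Direction

The model and the uniqueness of fair volumes are due to Natarajan, Sarswat and Singh [9]. Their formalization was streamlined and made faster in [4]. Garg and Sarswat [5] gave a linear time algorithm for uniform price matchings, and an $\Omega(n\log n)$ comparison lower bound for maximum matchings. These works treat a fixed book.

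The closest earlier problem we know is memoryless worker–task assignment, introduced by Su, Su, Dornhaus and Lynch [10]. Their assignment in numerical order corresponds to $\mathsf{UM}$ and has linear switching cost. Berger, Kuszmaul, Polak, Tidor and Wein [1] achieved switching cost $O(\log W\log(Wt))$ for $W$ workers and $t$ tasks. Lower bounds for that problem appear in [1, 7]. They rely on the absence of memory, which Theorems 11 and 14 do not assume.

Section 8 borrows two ideas from [1]: repeated rounds of hashing, and following a single unit of difference through a greedy process. Applying their result to individual units would give a bound that depends on the total quantity, and it would not guarantee $n-1$ transactions. The recursion in Lemma 18 removes both limitations, at a larger cost in the id length.

Trade graphs that are forests are the basic solutions of the transportation problem, and $\mathsf{UM}$ is its northwest corner rule [3]. Minimizing the number of transactions for given volumes is a fixed charge transportation problem; see Chen, Li and Liang [2]. Xu and Ding [11] study the time needed to update an optimal transport plan. Kumabe and Yoshida [6] study the $\ell_1$ stability of graph algorithms and relate it to recourse. The peeling in Section 5 resembles the rake operation of Miller and Reif [8], and the doubling in Theorem 14 resembles the familiar worst case for union by rank.

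Three questions remain. First, for maximum matchings with unrestricted prices, we have no upper bound close to $\sqrt n$. Second, for memoryless uniform procedures with short ids, there is a gap between $\log n$ and the bound of Theorem 17, whose list is not explicit. Third, our lower bounds use the exact cap of $n-1$ transactions and a guarantee for every amendment. We do not know the optimal recourse when a few more transactions are allowed, or when the cost is amortized.
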